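# Detecting controlling nodes from noisy samples of arbitrary distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral algorithms find the controlling nodes of a unate Boolean network from few noisy samples if the network states are uniformly distributed. This paper determines what happens when the states have an arbitrary distribution. Each measured bit is flipped independently with a known, fixed probability $0<\epsilon<1/2$. The task is to report only controlling nodes, including every node without which the output cannot be predicted up to a fixed error $\delta\le 1/10$.

For $n$ nodes and functions of at most $k\le n/2$ variables, with $k$ large, the number of samples needed is shown to be $e^{\Theta(\kappa)}\log n$. Here $\kappa=k^{1/3}$ for nested canalyzing functions and $\kappa=k$ for unate functions. For threshold functions with integer weights whose squares sum to at most $V$, where $V\ge k$, it is $\kappa=\min\{k,V^{1/3}\}$. The same bounds hold for predicting the output. In particular, decision lists and threshold functions cannot be PAC learned from polynomially many samples at any fixed positive rate of attribute noise.

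For threshold networks, an algorithm is given that uses $e^{O(V^{1/3})}\log n$ samples and treats all nodes in time $e^{O(V^{1/3})}n^2\log n$. It minimizes a convex loss built from low frequencies only.

## 1 Introduction

To reconstruct a regulatory network from expression data, one must first decide which nodes control which. In the Boolean model, the data are noisy observations of state transitions. Liang et al. [1] approached the problem by exhaustive search, and Akutsu et al. [2] proved that $O(\log n)$ uniformly distributed samples suffice for $n$ nodes of bounded in-degree. Bshouty et al. [3] and Arpe and Reischuk [4] showed that Fourier methods tolerate measurement noise. Schober et al. [5] applied these methods to regulatory networks. For unate functions, which include the nested canalyzing and the threshold functions, their algorithms run in time roughly $n^2$, and the noise costs only a constant factor in the number of samples.

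In their conclusion, Schober et al. identify the uniform distribution as a major obstacle to applications. The states visited by a cell are biased and strongly dependent. Extensions exist for product distributions [4] and, without measurement noise, for Markov random fields with randomly perturbed external fields [6].

For arbitrary distributions, the noiseless case is classical. Nested canalyzing functions, known in learning theory as decision lists, were treated by Rivest [7], and sparse threshold functions by Littlestone [8]. Much less is known with noise on the inputs. Shackelford and Volper [9] learned DNF formulas of bounded width, and Goldman and Sloan [10] learned conjunctions. Decatur and Gennaro [11] treated algorithms whose statistics involve only logarithmically many variables at a time. A general technique is to replace a loss function by an unbiased estimate of it [12]. For the exponential loss, as used by Goel et al. [13] for Ising models, the price is exponential in the sum of the weights. These results do not decide whether decision lists or threshold functions can be learned from polynomially many noisy samples.

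The problem studied here keeps the noise model of [5], with a known noise rate, and drops the assumption on the distribution. An algorithm must not report a false controlling node, and it must report every node that is needed to predict the output up to a fixed error. For functions of at most $k$ variables, the sample complexity turns out to be $e^{\Theta(\kappa)}\log n$, with $\kappa$ as in Table 1.

**Table 1** The exponent of the sample complexity (fixed noise rate and error, $k$ large, $n\ge 2k$).

| Class of functions | $\kappa$ |
|---|---|
| nested canalyzing | $k^{1/3}$ |
| threshold, weights $0,\pm1$ | $k^{1/3}$ |
| threshold, integer weights, $\sum w_i^2\le V$, where $V\ge k$ | $\min\{k,V^{1/3}\}$ |
| all threshold, all unate, or all Boolean functions | $k$ |

Each of the two difficulties is harmless alone. With uniform states, $O(\log n)$ noisy samples solve the problem for every unate function. Without noise, $k^{O(1)}\log n$ samples of any distribution solve it for every threshold function. Together they can hide a node that decides the output in almost half of all samples. Nevertheless, the running time of roughly $n^2$ is retained for all threshold and nested canalyzing networks of bounded in-degree. For weights $0,\pm1$, polynomial time is possible exactly up to in-degree $O(\log^3 n)$.

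The closest earlier work concerns *population recovery*. De et al. [14] and Polyanskiy et al. [15] proved that estimating the probability of a given $k$-bit string from noisy samples, to fixed accuracy, takes $e^{\Theta(k^{1/3})}$ samples. Lemma 4(a) below is a form of their lower bound, and the duality in Theorem 1 follows their approach. Dagan and Feldman [16] used distributions with matching moments to prove lower bounds for threshold functions under non-interactive local privacy. The main new steps here are the convex loss of Lemma 2, the hidden node of Proposition 2, the weighted construction of Lemma 4(b), and the branching argument of Theorem 4.

The paper is organized as follows. Section 2 states the problem and defines the classes. Section 3.1 relates the sample complexity of a general class to a quantity in the Fourier domain. Upper and lower bounds for the classes of Table 1 follow in 3.2 and 3.3. The fast algorithms are stated and analyzed in 3.4 and 3.5.

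## 2 Regulatory networks and noisy inference

### 2.1 Networks and samples

A Boolean network assigns to each node of $[n]=\{1,\dots,n\}$ a function $f:\{-1,+1\}^n\to\{-1,+1\}$ that gives its next state. The controlling nodes are the essential variables of $f$, and their set is denoted by $\mathrm{var}(f)$. The nodes can be treated one at a time, so a single function $f$ is considered.

The pre-states $X_1,\dots,X_m$ are independent, and each has an arbitrary unknown distribution. The average of these distributions is denoted by $D$. Let $Y_t=f(X_t)$. The sample $(X_t',Y_t')$ arises by flipping each bit of $(X_t,Y_t)$ independently with a known probability $\epsilon\in(0,1/2)$. In expectations, $X$ has distribution $D$ and $Y=f(X)$. For a measure $P$, its image under the noise is written $P'$.

All lower bounds use identically distributed samples. The upper bounds also cover any fixed sequence of states, for which $D$ is the empirical distribution. Hence they apply to a single time series, after conditioning on the true states and keeping every second transition.

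Throughout, $\rho=1-2\epsilon$ and $0<\delta\le1/10$. Constants may depend on $\epsilon$.

### 2.2 The detection problem for arbitrary distributions

An essential variable need not matter on the states that occur, so not all of $\mathrm{var}(f)$ can be demanded. The *error* of a function $h$ is $\Pr\{h(X)\ne f(X)\}$.

**Definition 1.** *A node $i$ is $\delta$-indispensable if every Boolean function that does not depend on $x_i$ has error greater than $\delta$. The detection problem is to find a set $R\subseteq\mathrm{var}(f)$ that contains all $\delta$-indispensable nodes. The prediction problem is to find any Boolean function of error at most $\delta$.*

Under the uniform distribution, a node is $\delta$-indispensable exactly if its influence exceeds $2\delta$. For unate $f$, the influence equals $|\hat f(\{i\})|$. The estimator of [5] therefore solves the detection problem in that case with $O(\delta^{-2}\log n)$ samples.

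For a class $\mathcal F$, let $M_\delta(\mathcal F)$ be the least $m$ for which some algorithm solves the detection problem with probability at least $2/3$, for all $f\in\mathcal F$ and all distributions.

### 2.3 Classes of regulatory functions

For $w\in\mathbb R^{n+1}$, put $x_0=1$ and

$$\langle w,x\rangle=\sum_{i=0}^n w_ix_i,\qquad \|w\|_1=\sum_{i=0}^n|w_i|,\qquad |w|^2=\sum_{i=1}^n w_i^2 .$$

A *threshold function* has the form $\mathrm{sgn}\langle w,x\rangle$, where $\mathrm{sgn}\,0=+1$. For integers $V\ge k$, the class $\mathcal T_{k,V}$ consists of those with integer weights $w_1,\dots,w_n$, at most $k$ of them non-zero, and $|w|^2\le V$. Small weights occur, for example, in the yeast model of [17]. Every threshold function of $k$ variables has integer weights of size $k^{O(k)}$ [18].

Put $W=2V+1$. Each $f\in\mathcal T_{k,V}$ has a weight vector $w^*$, supported on $\mathrm{var}(f)\cup\{0\}$, with

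$$|w^*|^2\le V,\qquad \|w^*\|_1\le W,\qquad f(x)\langle w^*,x\rangle\ge1\ \text{ for all }x. \tag{1}$$

To see this, first fix the inessential variables. The sum $\sum_{i\ge1}w_ix_i$ then takes values of one parity in $[-V,V]$, and $w_0$ can be chosen of the other parity.

A *nested canalyzing function* is given by rules $1,\dots,q+1$ with outputs $b_1,\dots,b_{q+1}$. Rule $j\le q$ *fires* if a certain variable, different for each rule, has a prescribed value. Rule $q+1$ always fires. The function returns the output of the first rule that fires. The class with $q\le k$ is denoted by $\mathcal N_k$. Giving rule $j$ the weight $2^{q+1-j}b_j$ shows that $\mathcal N_k\subseteq\mathcal T_{k,4^k}$.

A function is *unate* if it is increasing or decreasing in each variable. All threshold functions are unate.

## 3 Learning essential variables under arbitrary distributions

### 3.1 Fourier analysis and noise

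For a real or complex function $g=\sum_U\hat g(U)\chi_U$ on a cube, where $\chi_U(x)=\prod_{i\in U}x_i$, define

$$g^\circ=\sum_U\rho^{-|U|}\hat g(U)\chi_U .$$

Then $\mathbb E\{g^\circ(X')\mid X\}=g(X)$. Thus, for a real function $G(x,y)$,

$$\frac1m\sum_{t=1}^mG^\circ(X_t',Y_t') \tag{2}$$

is an unbiased estimate of $\mathbb E\,G(X,Y)$. If $\|G^\circ\|_\infty\le H$, Hoeffding's inequality bounds the probability of a deviation greater than $\gamma$ by

$$2\exp\left(-m\gamma^2/(2H^2)\right). \tag{3}$$

**Lemma 1.** *Let $\sigma^2=\rho^{-2}-1$.*

*(a) If $g$ depends on $q$ variables, then $\|g^\circ\|_\infty\le\rho^{-q}\|g\|_\infty$. Further, $\|G^\circ\|_\infty\le\rho^{-1}\max_y\|G(\cdot,y)^\circ\|_\infty$.*

*(b) If $g(x)=x_i\,e^{\mathrm i\theta\langle w,x\rangle}$ with $0\le i\le n$ and $\theta$ real, then $\|g^\circ\|_\infty\le\rho^{-1}\exp(\sigma^2\theta^2|w|^2/2)$.*

*Proof.* In each variable, the map $g\mapsto g^\circ$ combines two values with the coefficients $(1\pm\rho^{-1})/2$. Their absolute values sum to $\rho^{-1}$, which gives (a).

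For (b), write

$$e^{\mathrm i\theta\langle w,x\rangle}=e^{\mathrm i\theta w_0}\prod_{j=1}^n\left(\cos\theta w_j+\mathrm i\,x_j\sin\theta w_j\right). \tag{4}$$

Replacing $x_j$ by $x_j/\rho$ gives a factor of squared modulus $1+\sigma^2\sin^2\theta w_j\le\exp(\sigma^2\theta^2w_j^2)$. For $i\ge1$, multiplication by $x_i$ changes only the $i$th factor, whose modulus after the replacement is at most $\rho^{-1}$. □

Under the uniform distribution, the decisive property of a function is its lowness [4,5]. For arbitrary distributions, the sample complexity is governed by the following notion. It is a one-sided approximation of the kind used in reliable learning [19], measured by the effect of the noise instead of by degree.

**Definition 2.** *An $\eta$-test for $f$ is a function $G(x,y)\ge0$ with $G(x,f(x))\le\eta$ and $G(x,-f(x))\ge1$ for all $x$. The least value of $\|G^\circ\|_\infty$ among the $\eta$-tests is $\mathrm{cost}_\eta(f)$. Its maximum over a class is $\mathrm{cost}_\eta(\mathcal F)$.*

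**Theorem 1.** *Let $\mathcal F$ contain the functions $x_1,\dots,x_n$, and let each member have an inessential variable. Then*

$$\frac\rho2\,\mathrm{cost}_{3\delta}(\mathcal F)\le M_\delta(\mathcal F)\le\left\lceil\frac{32}{\delta^2}\,\mathrm{cost}_{\delta/2}(\mathcal F)^2\,\ln(6|\mathcal F|)\right\rceil .$$

*The upper bound also holds for the prediction problem.*

*Proof.* For each $h\in\mathcal F$, take an optimal $\delta/2$-test, and accept $h$ if the estimate (2) is at most $3\delta/4$. By (3), with probability at least $2/3$ all estimates are accurate to $\delta/4$. Then $f$ is accepted, and every accepted function has error at most $\delta$. The intersection of the sets $\mathrm{var}(h)$ over the accepted $h$ solves the detection problem.

For the lower bound, let $\eta=3\delta$, choose $f$ of maximal cost, and put $\Lambda=\frac34\rho\,\mathrm{cost}_\eta(f)$. At least one sample is needed, so assume $\Lambda\ge1$. Choose $i\notin\mathrm{var}(f)$ and regard $f$ as a function of the other variables. By Lemma 1(a), for one of the two labels no admissible $g=G(\cdot,y)$ has $\|g^\circ\|_\infty\le\Lambda$. Suppose this label is $+1$; the other case is symmetric. The compact convex set $\{g:\|g^\circ\|_\infty\le\Lambda\}$ is then disjoint from the closed convex set

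$$\{g:\ g\ge1\text{ on }f^{-1}(-1),\quad 0\le g\le\eta\text{ on }f^{-1}(+1)\}.$$

Separate them strictly by a signed measure $\Delta$, with positive and negative parts $\Delta_+$ and $\Delta_-$. Since $\sum\Delta g=\sum\Delta'g^\circ$, it follows that $\Delta\ge0$ on $f^{-1}(-1)$ and

$$\alpha:=\Delta(f^{-1}(-1))>\eta\|\Delta_-\|_1+\Lambda\|\Delta'\|_1 .$$

Normalize so that $P=\Delta_+$ is a probability distribution, and put $z=\|\Delta_-\|_1$. Then $|1-z|\le\|\Delta'\|_1<1/\Lambda$. Hence $z>0$ and $\alpha>\eta z+|1-z|\ge\eta$. The distribution $Q=\Delta_-/z$ is supported on $f^{-1}(+1)$, and the total variation distance of $P'$ and $Q'$ is less than $1/\Lambda$.

Let $\mu$ be $P$ conditioned on $f^{-1}(-1)$. Draw $y$ uniformly and set $x_i=y$. If $y=-1$, draw the other variables from $\mu$. If $y=+1$, draw them from $P$ in a first experiment and from $Q$ in a second.

The first experiment is generated by the function $x_i$. Any prediction without $x_i$ has error at least $\alpha/2>\delta$, so $i$ must be reported. The second experiment is generated by $f$, so $i$ must not be reported. The distributions of $m$ noisy samples in the two experiments have distance at most $m/(2\Lambda)$. This must be at least $1/3$, which gives $m\ge2\Lambda/3$. □

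### 3.2 Spectral tests for specific regulatory functions

By Lemma 1, removing the noise from a wave of frequency $\Omega$ in $\langle w,x\rangle$ costs $e^{O(\Omega^2V)}$. A test has to change from $\eta$ to $1$ within a short interval, which seems to require frequencies of order one. However, a test may be very large where the label is wrong. For fixed $\eta$, frequencies of order $\Omega$ suffice if values of size $e^{O(1/\Omega)}$ are allowed. The two costs balance at $\Omega=V^{-1/3}$.

The next lemma shows that such a function can even be convex. Its second derivative is a power of a Chebyshev window from filter design [20,21].

**Lemma 2.** *Let $V\ge1$ be an integer, $W=2V+1$, $0<\eta\le1/2$, and*

$$H=H(V,\eta)=\exp\left(C\,V^{1/3}\ln^{4/3}(1/\eta)\right),$$

*where $C$ is a sufficiently large constant. There is a convex function $L:\mathbb R\to[0,\infty)$, non-increasing on $(-\infty,W]$, with the following properties.*

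*(a) $L(0)=1$ and $\sum_{u=1}^WL(u)\le\eta$.*

*(b) $L''\le H$, and $L$ is the sum of a quadratic polynomial and a trigonometric polynomial with at most $H$ terms.*

*(c) If $\|w\|_1\le W$, $|w|^2\le2V$ and $0\le i\le n$, then $\|g^\circ\|_\infty\le H$ for $g(x)=x_iL(\langle w,x\rangle)$ and for $g(x)=x_iL'(\langle w,x\rangle)$.*

*Proof.* Put

$$\lambda=\ln(1/\eta)+10,\qquad \Omega=(\lambda^2/V)^{1/3},\qquad a=(\lambda V)^{2/3},\qquad A=\lambda^{4/3}V^{1/3}.$$

Then $\Omega\sqrt a=\lambda$ and $\Omega a=\Omega^2V=A$. Let $\omega=1/(a+W)$, and let $d$ be the least even integer with $d\omega\ge\Omega$. As $\omega\le1/a\le\Omega$, one has $d\omega\le3\Omega$. The numbers $d$, $W$ and $1/\omega$ are bounded by a polynomial in $A$.

Let $\mathsf U_{d-1}$ be the Chebyshev polynomial given by $\mathsf U_{d-1}(\cos\phi)=\sin(d\phi)/\sin\phi$. Define

$$z(v)=\frac{\cos\omega v}{\cos\omega a},\qquad K(v)=\frac{\mathsf U_{d-1}(z(v))}{d},\qquad L_0(u)=\int_u^W(t-u)\,K\!\left(t+a-\tfrac12\right)^8dt .$$

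Then $L_0''(u)=K(u+a-\frac12)^8\ge0$ and $L_0(W)=L_0'(W)=0$. So $L_0$ is convex, non-negative, and non-increasing up to $W$.

For $0\le v\le1/\omega$, the concavity of the sine on $[0,2]$ and the inequality $\frac12\sin1\,\sin2>\frac13$ give

$$|1-z(v)^2|=\frac{|\sin\omega(v-a)|\,\sin\omega(v+a)}{\cos^2\omega a}\ge\frac{\omega^2|v^2-a^2|}{3}. \tag{5}$$

First let $a<v\le1/\omega$. Then $0<z(v)<1$, and by (5)

$$K(v)^2\le\frac1{d^2(1-z(v)^2)}\le\frac{3}{2\lambda^2(v-a)}\le\frac1{v-a}.$$

Hence, for $1\le u\le W$,

$$L_0(u)\le\int_u^\infty\frac{t-u}{(t-\frac12)^4}\,dt=\frac1{6(u-\frac12)^2},$$

and therefore $\sum_{u=1}^WL_0(u)\le\pi^2/12<1$.

Next let $a-\frac12\le v\le a-\frac14$, and write $z(v)=\cosh\phi$ with $\phi>0$. Here $a^2-v^2\ge3a/8$, so (5) gives $\sinh^2\phi\ge\omega^2a/8$. Since $\omega\sqrt a\le1$, this implies $\phi\ge\omega\sqrt a/4$. The numbers $|d-1-2j|$, $0\le j<d$, have mean $d/2$. By convexity,

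$$K(v)=\frac1d\sum_{j=0}^{d-1}\cosh\big((d-1-2j)\phi\big)\ge\cosh\frac{d\phi}2\ge\frac12e^{\lambda/8}. \tag{6}$$

Integration over $0\le t\le\frac14$ yields $L_0(0)\ge2^{-13}e^\lambda\ge1/\eta$. Thus $L=L_0/L_0(0)$ satisfies (a).

For every real $v$, $|z(v)|\le\cosh\phi_0$, where $\phi_0\le\sinh\phi_0=\tan\omega a\le2\omega a$. One has $|K|\le1$ where $|z|\le1$. Elsewhere, the sum in (6) gives $|K|\le e^{d\phi_0}\le e^{6A}$. So $L''$ is a trigonometric polynomial bounded by $e^{48A}$. Its frequencies are multiples of $\omega$, of absolute value at most $8d\omega\le24\Omega$.

Integrating twice, with $L(W)=L'(W)=0$, writes $L$ and $L'$ as polynomials of degree at most two plus $O(d)$ waves. All coefficients are $e^{O(A)}$. This proves (b).

For (c), Lemma 1(b) shows that each wave contributes at most $\rho^{-1}e^{576\sigma^2A}$ times the modulus of its coefficient. The polynomial part of $g$ has degree at most three in $x$, and the absolute values of its coefficients sum to $e^{O(A)}$. It contributes at most $\rho^{-3}e^{O(A)}$. □

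**Proposition 1.** *Let $0<\eta\le1/2$. Then $\mathrm{cost}_\eta(f)$ is at most*

- *$\rho^{-k-1}$ if $f$ has at most $k$ essential variables,*
- *$\rho^{-1}H(V,\eta)$ if $f\in\mathcal T_{k,V}$,*
- *$\rho^{-1}(k+1)H(k,\eta)$ if $f\in\mathcal N_k$.*

*Proof.* In the first case take the indicator of $y\ne f(x)$. In the second take $L(y\langle w^*,x\rangle)$, which is an $\eta$-test by (1). The bounds follow from Lemmas 1 and 2.

In the third case, use Lemma 2 with $V=k$. Let $c_j(x)$ count the rules before rule $j$ that fire, and put

$$G(x,y)=\sum_{j:\ b_j\ne y}\mathbf 1\{\text{rule }j\text{ fires}\}\,L(c_j(x)).$$

The successive firing rules have $c_j=0,1,2,\dots$. If $y\ne f(x)$, the first of them contributes $L(0)=1$. If $y=f(x)$, it is absent from the sum, and $G\le\sum_{u=1}^WL(u)\le\eta$.

Each $c_j$ has the form $\langle w,x\rangle$ with $\|w\|_1\le k$ and $|w|^2\le k$. Each indicator equals $1$ or $(1\pm x_i)/2$. Hence Lemma 2(c) applies to every term, and Lemma 1(a) gives the bound. □

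### 3.3 A controlling node hidden by the noise

The lower bound of Theorem 1 lacks the factor $\log n$ and does not cover prediction. Both are obtained from an explicit construction. The idea is that two blocks of nodes can overrule a single node, while the noise conceals whether they have done so.

**Definition 3.** *A $\tau$-mask on $b$ variables consists of an integer-valued affine function $u$ on $\{-1,+1\}^b$ and distributions $\mu,P,Q$ such that*

- *$u=0$ under $\mu$, $u\ge0$ under $P$, and $u\ge1$ under $Q$,*
- *$P\ge0.9\,\mu$ pointwise,*
- *$P'$ and $Q'$ have total variation distance at most $\tau$.*

Take two disjoint blocks of $b$ nodes, and let $u_1,u_2$ be the values of $u$ on them. Call the other $n-2b$ nodes *candidates*. For each candidate $i$, let

$$f_i(x)=\mathrm{sgn}(2u_1-2u_2+x_i). \tag{7}$$

The distribution $D_i$ is defined as follows. Draw the candidates and a sign $y$ uniform and independent. If $y=+1$, call the first block *active*, and otherwise the second. Draw the inactive block from $\mu$. Draw the active block from $P$ if $x_i=y$, and from $Q$ if $x_i\ne y$. In every case, $f_i(x)=y$.

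**Proposition 2.** *An algorithm that solves the detection or the prediction problem with probability at least $2/3$ for every pair $(f_i,D_i)$ needs*

$$m\ge\frac{\frac23\ln(n-2b)-\ln2}{\tau}$$

*samples, even if the outputs are observed without noise.*

*Proof.* Let $\nu$ be the distribution under which both blocks follow $\mu$ and the candidates are uniform, all independently. Then $D_i\ge0.45\,\nu$, and $f_i=x_i$ on the support of $\nu$. So $i$ is $\delta$-indispensable, and it is the only candidate in $\mathrm{var}(f_i)$. A solution of the detection problem therefore identifies $i$.

A function of error at most $1/10$ differs from $x_i$ with $\nu$-probability at most $2/9<1/4$. Two distinct candidates differ with probability $1/2$. So a solution of the prediction problem also identifies $i$.

Let $i$ be uniform, and reveal $y$ and the candidates without noise. Compare a sample with the reference distribution in which the noisy active block follows $\bar P=(P'+Q')/2$. The reference does not depend on $i$. The relative entropy of a sample from it is the average of the relative entropies of $P'$ and $Q'$ from $\bar P$. Each of these is at most

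$$\sum_x\frac{(P'(x)-\bar P(x))^2}{\bar P(x)}\le\sum_x|P'(x)-\bar P(x)|\le\tau .$$

Hence the mutual information between $i$ and $m$ samples is at most $m\tau$. Fano's inequality gives the claim. □

Masks are built from the following sequence, a variant of the dual polynomial for OR of Špalek [22].

**Lemma 3.** *For $d\ge1$ there is a real sequence $r$, supported on $\{0,1,\dots,40d^2\}$, with*

$$r(0)=1,\qquad r(1)<0,\qquad \sum_{u\ge2}|r(u)|\le0.1,\qquad \sum_u|r(u)|\le3,$$

*that is orthogonal to all polynomials of degree at most $d$. Its transform $\hat r(\theta)=\sum_ur(u)e^{-\mathrm i\theta u}$ satisfies $|\hat r(\theta)|\le3e^{-d}$ for $|\theta|\le1/(300d)$.*

*Proof.* On the $d+2$ points $0$, $1$ and $40j^2$, $1\le j\le d$, let $r(u)$ be proportional to $\prod_{v\ne u}(u-v)^{-1}$, with $r(0)=1$. These are the coefficients of a divided difference of order $d+1$, which gives the orthogonality.

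Since $\prod_{0\le l\le d,\ l\ne j}|j^2-l^2|=(d-j)!\,(d+j)!/2$,

$$|r(40j^2)|=\frac{2\,(d!)^2}{(40j^2-1)(d-j)!\,(d+j)!}\le\frac2{39j^2}.$$

These terms sum to less than $0.1$. As $\sum_ur(u)=0$, it follows that $-1.1\le r(1)\le-0.9$.

Finally, subtract from $e^{-\mathrm i\theta u}$ its Taylor polynomial of degree $d$. This gives

$$|\hat r(\theta)|\le\frac{3(40d^2|\theta|)^{d+1}}{(d+1)!}\le3(40e\,d|\theta|)^{d+1},$$

and $40e^2<300$. □

**Lemma 4.** *There is a constant $c>0$ such that the following masks exist.*

*(a) For all large $b$, there is an $\exp(-cb^{1/3})$-mask on $b$ variables in which $u$ counts the variables equal to $+1$.*

*(b) For positive integers $B,N$ with $BN^{1/3}$ large, there is an $\exp(-cBN^{1/3})$-mask on $2NB$ variables with*

$$u(x)=\frac12\sum_{l=1}^N\sum_{j=1}^Bj\,(x_{l,j,1}-x_{l,j,2}).$$

*Proof.* Write $r_+$ and $r_-$ for the positive and negative parts of $r$.

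(a) Let $\mu_u$ be uniform on the points with exactly $u$ entries $+1$, and let $\mu=\mu_0$. Let $P$ and $Q$ be the normalizations of $\sum_ur_+(u)\mu_u$ and $\sum_ur_-(u)\mu_u$. Both sums have the same mass, which lies in $[1,1.1]$. So the first two conditions of Definition 3 hold.

Let $1+\xi$ be the likelihood ratio of a noisy $+1$ to a noisy $-1$. Under the latter, $\xi$ has mean zero and a variance $v$ that depends only on $\epsilon$. The density of $\mu_u'$ with respect to $\mu_0'$ is

$$\sum_{U\subseteq[b]}\binom{u}{|U|}\binom{b}{|U|}^{-1}\prod_{i\in U}\xi(x_i).$$

The products are orthogonal under $\mu_0'$, and $\binom uj$ is a polynomial of degree $j$ in $u$. Therefore the density of $\sum_ur(u)\mu_u'$ has squared $L^2(\mu_0')$-norm

$$\sum_{d<j\le b}\Big(\sum_ur(u)\binom uj\Big)^2\binom bj^{-1}v^j\le9\sum_{j>d}\left(\frac{1600e^2v\,d^3}{b}\right)^j .$$

Here $\binom uj\le(40ed^2/j)^j$ and $\binom bj\ge(b/j)^j$ were used. Choose $d=\lfloor c_1b^{1/3}\rfloor$ with $c_1$ so small that the last fraction is at most $1/4$. For large $b$ one also has $40d^2\le b$, so all the distributions $\mu_u$ exist. By the Cauchy–Schwarz inequality, the distance of $P'$ and $Q'$ is at most $2^{-d}$.

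(b) Put $d=\lceil BN^{1/3}\rceil$. Let $p(j)$ be the probability that $u(x)=j$ for uniform $x$. The variable $u$ is the difference of two independent copies of a variable with at most $NB^2+1$ values. Hence

$$p(j)\le p(0)\ \text{ for all }j,\qquad p(0)\ge\frac1{NB^2+1}\ge\frac1{d^3+1}.$$

Let $\mu$ be uniform on $\{u=0\}$. Let $P$ and $Q$ have the densities $r_+(u(x))/Z_+$ and $r_-(u(x))/Z_-$ with respect to the uniform distribution, where $Z_\pm$ are normalizing constants. It is shown below that $Z_->0$. Since $p(0)\le Z_+\le1.1\,p(0)$, the first two conditions of Definition 3 hold.

On densities, the noise acts by the operator $T_\rho$ that multiplies the coefficient of $\chi_U$ by $\rho^{|U|}$. By (4),

$$\|T_\rho e^{\mathrm i\theta u}\|_2=\prod_{j=1}^B\left(1-(1-\rho^2)\sin^2\frac{j\theta}2\right)^N\le\exp\Big(-(1-\rho^2)N\sum_{j=1}^B\sin^2\frac{j\theta}2\Big).$$

If $|\theta|\le\pi/B$, the last sum is at least $B^3\theta^2/(3\pi^2)$. If $\pi/B<|\theta|\le\pi$, then

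$$\sum_{j=1}^B\cos j\theta\le\frac1{2|\sin(\theta/2)|}\le\frac B2,$$

so the sum is at least $B/4$. Now $B\le d$ and $d^3\le8NB^3$. Thus the norm is at most $e^{-c_2d}$ whenever $1/(300d)\le|\theta|\le\pi$, for a constant $0<c_2\le1$.

For smaller $|\theta|$, the norm is at most one and Lemma 3 applies. By Fourier inversion,

$$\|T_\rho(r\circ u)\|_2\le\frac1{2\pi}\int_{-\pi}^\pi|\hat r(\theta)|\,\|T_\rho e^{\mathrm i\theta u}\|_2\,d\theta\le3e^{-c_2d}.$$

Consequently $|Z_+-Z_-|\le3e^{-c_2d}$, which shows $Z_->0$ for large $d$. Further,

$$\|P'-Q'\|_1\le\frac{6e^{-c_2d}}{Z_+}\le6(d^3+1)e^{-c_2d}.$$

This proves the claim. □

The two sides can now be put together.

**Theorem 2.** *Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1/10]$. There are positive constants $c,C,k_0$ such that, for $k\ge k_0$, $n\ge2k$ and $V\ge k$,*

$$e^{c\kappa}\ln n\le M_\delta(\mathcal F)\le e^{C\kappa}\ln n$$

*for each class $\mathcal F$ of functions of at most $k$ variables in Table 1, with $\kappa$ as given there. The same bounds hold for the prediction problem.*

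*Proof.* For threshold and nested canalyzing functions, $\ln|\mathcal F|\le k^{O(1)}\ln n$, by the bound on the weights in 2.3. For all classes, $\ln|\mathcal F|\le k\ln n+2^k$. Since $\kappa\ge k^{1/3}$, the upper bounds follow from Theorem 1 and Proposition 1.

The lower bounds follow from Proposition 2 with $2b+1\le k$, so that $n-2b\ge n/2$.

For the first two classes, take the mask of Lemma 4(a) with $b=\lfloor(k-1)/2\rfloor$. The function (7) then has weights $0,\pm1$. On the support of $D_i$, it agrees with the following member of $\mathcal N_k$: return $+1$ if some variable of the first block is $+1$; otherwise return $-1$ if some variable of the second block is $+1$; otherwise return $x_i$. Proposition 2 holds for this function with the same proof.

For $\mathcal T_{k,V}$, note that $k\le\kappa^3\le k^3$. Put

$$B=\max\left\{1,\left\lfloor\tfrac18\sqrt{\kappa^3/k}\right\rfloor\right\},\qquad N=\left\lfloor\frac{k-1}{4B}\right\rfloor .$$

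For large $k$, one has $N\ge1$, and $NB^3$ is at least a constant times $\kappa^3$. With the mask of Lemma 4(b), the function (7) has $4NB+1\le k$ non-zero integer weights. Their squares sum to at most $kB^2\le\kappa^3\le V$. This gives the lower bound.

The classes in the last row all contain $\mathcal T_{k,k^3}$. □

Taking $k=\lfloor n/2\rfloor$ gives an unconditional statement about PAC learning.

**Corollary 1.** *At any fixed known rate $0<\epsilon<1/2$ of attribute noise, learning to error $1/10$ under arbitrary distributions requires $e^{\Omega(n^{1/3})}$ samples for decision lists on $n$ variables, and $e^{\Omega(n)}$ samples for threshold functions. This holds for any form of hypothesis and with unlimited computing time.*

### 3.4 The DETECT algorithm

The procedure in Theorem 1 searches through the whole class. For $\mathcal T_{k,V}$, the convexity of $L$ makes this unnecessary. Take $L$ and $H$ from Lemma 2 with $\eta=\delta/8$, write $(z)_+=\max\{z,0\}$, and put

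$$J(w)=\mathbb E\,L(Y\langle w,X\rangle)+\left(|w|^2/V-1\right)_+^2 .$$

The function $J$ is convex, with $J(0)=1$ and $J(w^*)\le\delta/8$. For $\|w\|_1\le W$, the error of $\mathrm{sgn}\langle w,x\rangle$ is at most $J(w)$. The first term of $J$ and its partial derivatives are estimated by (2), and the second term is computed exactly.

Algorithm 1 minimizes $J$ by the method of Frank and Wolfe [23], which adds at most one node per round. Let $e_0,\dots,e_n$ be the unit vectors, and put

$$\Gamma=2HW^2+24W^4,\qquad \gamma=\frac\delta{16W},\qquad s=\frac\delta{8\Gamma},\qquad \ell=\left\lceil s^{-1}\ln\frac8\delta\right\rceil. \tag{8}$$

**Algorithm 1: FIT**

1. **Input:** the samples, a set $S\subseteq[n]$ of admissible nodes
2. **Output:** a weight vector $w$, or FAIL
3. $w\leftarrow0$
4. **repeat** $\ell$ times
5. &emsp; $g\leftarrow$ estimate of $\nabla J(w)$
6. &emsp; $i\leftarrow$ an index in $S\cup\{0\}$ with largest $|g_i|$
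7. &emsp; $w\leftarrow(1-s)w-sW\,\mathrm{sgn}(g_i)\,e_i$
8. &emsp; **if** $|w|^2>2V$ **then return** FAIL
9. **if** the estimate of $J(w)$ is at most $3\delta/4$ **then return** $w$ **else return** FAIL

**Algorithm 2: DETECT**

1. **Input:** the samples
2. **Output:** a set $R$ of controlling nodes
3. $R\leftarrow\emptyset$; $w\leftarrow\mathrm{FIT}([n])$; **if** this fails **then return** $R$
4. **foreach** $i\in[n]$ with $w_i\ne0$ **do**
5. &emsp; **if** $\mathrm{FIT}([n]\setminus\{i\})$ fails **then** add $i$ to $R$
6. **return** $R$

Running times count real arithmetic operations and evaluations of elementary functions.

**Theorem 3.** *Let $f\in\mathcal T_{k,V}$ and $0<\beta\le1/3$. For some $E=\exp\left(O(V^{1/3}\ln^{4/3}(1/\delta))\right)$, let $m\ge E\ln(n/\beta)$. Then DETECT runs in time $O(Enm)$. With probability at least $1-\beta$,*

*(a) $R\subseteq\mathrm{var}(f)$, and*

*(b) for every $i\notin R$, the algorithm has found a threshold function of error at most $\delta$ that depends on at most $\ell\le E$ nodes, not including $i$.*

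*In particular, it solves the detection and the prediction problem.*

*Proof.* All parameters in (8) and their inverses are at most $H^{O(1)}$. An iterate is determined by at most $\ell$ choices of an index and a sign. So all iterates, in all calls, lie in a fixed set of at most $(\ell+1)(2n+2)^\ell$ vectors, each with $\|w\|_1\le W$.

For those with $|w|^2\le2V$, Lemmas 1(a) and 2(c) bound the terms of the estimates by $H/\rho$. By (3), $H^{O(1)}\ln(n/\beta)$ samples make all these estimates of $J$ and its partial derivatives accurate to $\gamma$, with probability at least $1-\beta$. Assume that this is the case. Then every vector returned by FIT has $J(w)\le3\delta/4+\gamma\le\delta$.

Next it is shown that FIT succeeds whenever $\mathrm{var}(f)\subseteq S$. Suppose $J(w)\le1$, so that $|w|^2\le2V$. Let $v=-W\mathrm{sgn}(g_i)e_i$ be the vertex selected in line 6. It minimizes $g\cdot v$ among the vectors supported on $S\cup\{0\}$ with $\|v\|_1\le W$, and $w^*$ is one of these. Hence

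$$\nabla J(w)\cdot(v-w)\le\nabla J(w)\cdot(w^*-w)+2W\gamma\le J(w^*)-J(w)+2W\gamma. \tag{9}$$

Along the segment from $w$ to $v$, the second derivative of the first term of $J$ is at most $4HW^2$. The second term is continuously differentiable, with piecewise second derivative at most $48W^4$. So the next iterate $w^+$ satisfies

$$J(w^+)\le J(w)+s\,\nabla J(w)\cdot(v-w)+s^2\Gamma\le(1-s)J(w)+\frac{3s\delta}8. \tag{10}$$

By induction, $J\le1$ throughout, and line 8 never stops the procedure. After $\ell$ rounds, $J(w)\le(1-s)^\ell+3\delta/8\le\delta/2$. Thus line 9 returns $w$.

It follows that the first call in DETECT succeeds, and so does every call that omits an inessential node. This proves (a). If $i\notin R$, then either the first vector has $w_i=0$, or the call without $i$ has succeeded. This proves (b).

There are at most $\ell+1$ calls with $\ell$ rounds each. For one sample and one frequency, all partial derivatives are obtained in $O(n)$ operations from the prefix and suffix products in (4). The polynomial part also takes $O(n)$ operations. The coefficients of $L$ are computed once, in $H^{O(1)}$ operations. This gives the running time. □

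Statement (b) is stronger than Definition 1 requires, because $\ell$ depends on neither $n$ nor $m$. For a single long time series, it says that every unreported node can be left out of a small model that fits the true transitions up to error $\delta$.

To treat a whole network, replace $\beta$ by $\beta/n$. Together with Theorem 2, this locates the limit of efficient detection.

**Corollary 2.** *Fix $\epsilon$ and $\delta$. For threshold networks with weights $0,\pm1$ and in-degree at most $k=k(n)\le n/2$, the detection problem for all nodes can be solved in time $e^{O(k^{1/3})}n^2\log n$ under every distribution. It can be solved in time polynomial in $n$ if and only if $k=O(\log^3n)$.*

### 3.5 A modification for large weights

If $V$ is much larger than $k^3$, the bound of Theorem 3 is poor. It is then better to remove the noise from at most $k$ nodes and to use the other measurements as they are. As in [24] and the KJUNTA algorithm of [5], the search proceeds recursively. Here, however, each step finds only a short list that contains an essential variable.

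For $T\subseteq[n]$ with $|T|\le k$, put $Z_i=X_i$ for $i\in T\cup\{0\}$ and $Z_i=X_i'/\rho$ otherwise. Define

$$J_T(w)=\mathbb E\left(1-Y\langle w,Z\rangle\right)_+^2 .$$

The function $J_T$ and its derivatives are estimated by applying the map $g\mapsto g^\circ$ only in the variables of $T$ and in $y$. The other noisy measurements are treated as constants. These estimates are unbiased.

The procedure $\mathrm{BRANCH}(S,T)$ runs FIT with $J_T$ in place of $J$, with $\Gamma=4W^2/\rho^2$ in (8), and without line 8. If this succeeds, the vector is returned. Otherwise, if $|T|<k$, it calls $\mathrm{BRANCH}(S,T\cup\{i\})$ for every node $i\notin T$ selected in line 6, and returns the first success. If there is none, it fails.

**Theorem 4.** *Let $f\in\mathcal T_{k,V}$, $0<\beta\le1/3$ and*

$$m\ge\rho^{-2k}(V/\delta)^{C}\ln(n/\beta),$$

*where $C$ is a sufficiently large constant. With $\mathrm{BRANCH}(S,\emptyset)$ in place of $\mathrm{FIT}(S)$, DETECT runs in time $(V/\delta)^{O(k)}nm$. With probability at least $1-\beta$, statements (a) and (b) of Theorem 3 hold with $\ell=(V/\delta)^{O(1)}$.*

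*Proof.* By Lemma 1(a), the terms of all estimates are $O(\rho^{-k}W^2)$. There are at most $(n+1)^k$ sets $T$, and the iterates are counted as before. As $k\le V$, (3) shows that all estimates are accurate to $\gamma$ with the stated probability. Assume this.

Since $\mathbb E\{Z\mid X\}=X$, Jensen's inequality gives $\mathbb E(1-Y\langle w,X\rangle)_+^2\le J_T(w)$. So every returned vector has error at most $\delta$, whatever $T$ is.

Now let $T\subseteq\mathrm{var}(f)\subseteq S$, and suppose that $w_i=0$ for all $i\in\mathrm{var}(f)\setminus T$. Put $\varphi=2(1-Y\langle w,Z\rangle)_+$. Given $X$, the variable $\varphi$ is independent of the noise on $\mathrm{var}(f)\setminus T$. Hence, by (1),

$$\mathbb E\{\varphi Y\langle w^*,Z\rangle\}=\mathbb E\{\varphi Y\langle w^*,X\rangle\}\ge\mathbb E\varphi .$$

As $\nabla J_T(w)=-\mathbb E\{\varphi YZ\}$, it follows that

$$\nabla J_T(w)\cdot(w^*-w)\le-\mathbb E\{\varphi\,(1-Y\langle w,Z\rangle)\}=-2J_T(w).$$

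This replaces the second inequality in (9). Along a segment in the ball $\|w\|_1\le W$, the function $J_T$ is continuously differentiable with piecewise second derivative at most $8W^2/\rho^2$. So (10) holds for $J_T$. Also $J_T(0)=1$.

Therefore the run either succeeds or selects a node of $\mathrm{var}(f)\setminus T$. In the latter case, one of the recursive calls has a larger set that is still contained in $\mathrm{var}(f)$. This can happen at most $k$ times, so $\mathrm{BRANCH}(S,\emptyset)$ succeeds. Statements (a) and (b) follow as before.

Each of the at most $\ell+1$ calls made by DETECT leads to at most $(\ell+1)^k$ runs. A round takes $O(2^knm)$ operations. This gives the running time. □

By 2.3, the theorem applies to all threshold functions with $V=k^{O(k)}$, and to $\mathcal N_k$ with $V=4^k$. For fixed $k$ and $\delta$, all such networks are therefore treated with $O(\log n)$ samples in time $O(n^2\log n)$.

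## 4 Conclusion

Without assumptions on the distribution of the states, the classes of regulatory functions that look alike under uniform sampling separate. At a fixed noise rate and error, general threshold functions need exponentially many samples in the in-degree $k$, as arbitrary functions do. For nested canalyzing functions and for threshold functions with weights $0,\pm1$, the exponent drops to $k^{1/3}$, and no further. The dependence on the size of the network remains that of [5]: logarithmically many samples and, for threshold and nested canalyzing networks, roughly quadratic time.

Several points remain open. The noise rate is assumed to be known, whereas an upper bound suffices under the uniform distribution. The bounds match for fixed $\delta$ only, and the constants in the exponents have not been optimized. The fast algorithms attain the optimal order of the exponent for $\mathcal T_{k,V}$ whenever $V\le2^{O(k)}$. For nested canalyzing functions they use $e^{O(k)}\log n$ samples, and the optimal number is attained here only by exhaustive search. No fast algorithm is claimed for general unate functions.
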